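\documentclass[aps,pra,11pt,nofootinbib]{revtex4-2}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}
\title{Learning interacting fermionic Hamiltonians on arbitrary graphs\\ at the Heisenberg limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parameters of a Hubbard Hamiltonian on a bounded-degree graph with $N$ sites can be learned to error $\eps$ in evolution time $\cO(1/\eps)$ using only fermionic Gaussian operations. The known protocol needs $\cO(N)$ ancillary modes, and its time bound is quadratic in the degree $d$. We show that on an arbitrary graph, time $\cO(\rho/\eps)$ and $\cO(\log(1/\eps))$ experiments suffice, where $\rho\in[\sqrt d,d]$ is the spectral radius of the graph. Ancillae can be removed at the cost of at most a factor $\cO(\log 2\rho)$ in time, and of a constant factor on bounded-degree, regular and planar graphs. For impurity models, trees and planar graphs the resulting time is $\cO(\sqrt d/\eps)$, which is optimal among all quantum protocols. On every graph, $\rho/\eps$ is optimal up to a factor $\cO(\log2\rho)$ among non-adaptive Gaussian protocols that tolerate constant readout noise. Our protocols extend to all parity-preserving few-body Hamiltonians, use a number of gates proportional to $\eps^{-3/2}$ rather than $\eps^{-2}$, and tolerate constant state preparation and measurement error. They work by spreading each Majorana operator coherently over several others, so that overlapping terms become disjoint and can be measured together.
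\end{abstract}

\maketitle

\section{Introduction}

In Hamiltonian learning one reconstructs the couplings of a quantum system from its dynamics. The main resource is the total time spent evolving under the unknown Hamiltonian. The best possible dependence of this time on the error $\eps$ is the Heisenberg limit $1/\eps$. Huang, Tong, Fang and Su reached this limit for many-qubit systems by \emph{reshaping} \cite{HTFS}: fast control pulses average away most terms and leave disjoint clusters, which are learned in parallel. The method was later carried over to bosons \cite{bosons}.

For fermions, Ni, Li and Ying treated Hubbard models with real hopping \cite{NLY}. Mirani and Hayden allowed complex hopping and arbitrary chemical potentials \cite{MH}. On a bounded-degree graph with $N$ sites, their theorem gives root-mean-square (RMS) error $\eps$ with evolution time $\cO(1/\eps)$, $\mathrm{polylog}(1/\eps)$ experiments, $\cO(N)$ ancillae and $N\eps^{-2}\,\mathrm{polylog}(1/\eps)$ fermionic linear optics (FLO) gates. Both protocols visit the classes of an edge coloring one after another, and at degree $d$ they use $\cO(d^2)$ classes. Reference \cite{MH} asks whether the ancillae can be removed and whether general low-intersection fermionic Hamiltonians can be learned. Reference \cite{NLY} asks for the cost of long-range couplings.

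Subsequent work has addressed neighboring problems. Local qubit Hamiltonians can now be learned without knowing their structure, in some cases with a pulse spacing that does not shrink polynomially with $\eps$ \cite{BLMT,Ma,ShinTong}. These results assume qubit locality, which the Jordan--Wigner map does not preserve. Algorithms for general sparse Hamiltonians \cite{Zhao,Hu,Abbas} do apply to fermions. For $s$ terms they reach time $\widetilde\cO(s/\eps)$ \cite{Abbas}, which grows with the system size, and they use operations outside FLO. Christensen and Zhao learn non-interacting unitaries at the Heisenberg limit, with a cost polynomial in the number of modes \cite{CZ}. M\"obus, Stilck Fran\c{c}a and Rouz\'e learn local fermionic Lindbladians without ancillae, with a cost proportional to $1/\eps^2$ \cite{MFR}.

In this work we address all three questions using only Gaussian states, two-mode FLO gates and occupation measurements. The parameter that governs the evolution time turns out to be the spectral radius $\rho$ of the graph. Table~\ref{tab:compare} compares the results for Hubbard models. At bounded degree we keep the time $\cO(1/\eps)$ of \cite{MH} and improve its other three resources, to no ancillae, $\cO(\log(1/\eps))$ experiments and $\cO(N\eps^{-3/2})$ gates.

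\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{lcccc}
Hopping graph & Coloring \cite{MH} & With ancillae & No ancillae & Lower bound\\ \hline
star (impurity model) & $d$ & $\sqrt d$ & $\sqrt d$ & $\sqrt d$\\
tree or planar & $d^2$ & $\sqrt d$ & $\sqrt d$ & $\sqrt d$\\
$d$-regular & $d^2$ & $d$ & $d$ & $d\;{}^*$\\
complete & $N^2$ & $N$ & $N$ & $N\;{}^*$\\
arbitrary & $d^2$ & $\rho$ & $\min\{d,\rho\log2\rho\}$ & $\rho/\log2\rho\;{}^*$
\end{tabular}
\end{ruledtabular}
\caption{Bounds on $\eps$ times the total evolution time, up to constants. The last three columns are proved here. Starred bounds hold for non-adaptive Gaussian protocols with constant readout noise, a class that contains our protocols and that of \cite{MH}. The other lower bounds hold for all protocols.}
\label{tab:compare}
\end{table}

The main new ingredient is a reshaping that separates overlapping terms instead of deleting them. If a mode takes part in $d$ couplings, a coloring gives each of them a fraction $1/d$ of the time. We give each of them an amplitude $1/\sqrt d$ all of the time. The gain resembles that of a shared reference arm in multiphase interferometry \cite{Humphreys}. The starred lower bounds rest on an exact identity for the score of a Gaussian measurement.

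Section~\ref{sec:model} states the results. Sections~\ref{sec:disjoint} to \ref{sec:many} build the protocol in three steps, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:discussion} lists what remains open. The appendices treat the reshaping error, the frequency estimator and two information inequalities.

\section{Results}

\subsection{Model and statement of results}\label{sec:model}

Describe $n$ fermionic modes by Majorana operators $\gamma_1,\dots,\gamma_{2n}$, with $\{\gamma_a,\gamma_b\}=2\delta_{ab}$ and $a_j=(\gamma_{2j-1}+i\gamma_{2j})/2$. Measuring the occupation of mode $j$ means measuring $i\gamma_{2j-1}\gamma_{2j}=\pm1$. For a set of indices $S=\{a_1<\dots<a_{2l}\}$ write $\gamma_S=i^l\gamma_{a_1}\cdots\gamma_{a_{2l}}$. We consider
\begin{equation}\label{eq:H}
H=\sum_{S\in\mathcal S}\lambda_S\gamma_S,\qquad \lambda_S\in[-1,1],
\end{equation}
where $\mathcal S$ is a known list of nonempty even sets of size at most $k$, called \emph{terms}. Terms of size at least four are \emph{interactions}, and each index lies in at most $D$ of them. The terms of size two that are not contained in an interaction are the edges of a graph $G$ on the $2n$ indices.

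For a graph with edge set $E$, let $d$ be the maximum degree and $\rho$ the largest eigenvalue of the adjacency matrix $\mathsf A$. Let $\alpha$ be the least maximum out-degree of an orientation of the edges, so that $\alpha=1$ for trees and $\alpha\le3$ for planar graphs. Every subgraph has a vertex of degree at most $\rho$, and removing such vertices one at a time shows $\alpha\le\rho$. Put
\begin{equation}
\rho_0=\min\bigl\{\sqrt{\alpha d},\ \rho\log_2 (2\rho)\bigr\}\le d .
\end{equation}
If there are no edges, read these parameters as $1$.

A \emph{Gaussian experiment} prepares a Gaussian state of the system and any ancillae, interleaves forward evolution under $H$ with FLO unitaries, and finally measures all occupations. A Gaussian protocol is a sequence of such experiments. It is \emph{non-adaptive} if they are all chosen in advance, possibly at random. Our protocols start from the vacuum and use only gates $e^{\theta\gamma_a\gamma_b}$. Each gate acts on at most two modes, which need not be neighbors.

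We allow the following state preparation and measurement (SPAM) errors, which may depend on the earlier experiments. Preparation may shift by $1/40$ the expectation of any even observable of norm one on at most $k+1$ indices. Readout may shift the mean of each outcome by a further $1/40$. In our protocols this covers independent flips of all initial occupations and all outcomes with probability up to $1/(80(k+1))$.

\begin{theorem}\label{thm:upper}
Fix $k$, and let $n\ge2k$ and $0<\eps\le1/2$. There are two non-adaptive Gaussian protocols that estimate every coefficient of \eqref{eq:H} with RMS error at most $\eps$, in the presence of SPAM error, using the following resources.
\begin{center}
\upshape
\begin{tabular}{l@{\qquad}c@{\qquad}c}
 & ancilla-based & ancilla-free\\ \hline
total evolution time & $\cO((\rho+D)/\eps)$ & $\cO((\rho_0+D)/\eps)$\\
experiments & $\cO((1+D)\log(1/\eps))$ & $\cO((\rho+D)\log(1/\eps))$\\
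ancillae & $\cO(|E|)$ & $0$\\
FLO gates & $n\,\mathrm{poly}(d+D)\,\eps^{-3/2}$ & $n\,\mathrm{poly}(d+D)\,\eps^{-3/2}$
\end{tabular}
\end{center}
The constants and the polynomial depend only on $k$.
\end{theorem}

The Hubbard Hamiltonian of \cite{MH} is
\begin{equation}\label{eq:hubbard}
H=\sum_{\{i,j\}\in E}\sum_{\sigma}\bigl(h_{ij\sigma}a^\dagger_{i\sigma}a_{j\sigma}+\mathrm{h.c.}\bigr)+\sum_{i,\sigma}\omega_{i\sigma}n_{i\sigma}+\sum_i\xi_in_{i\uparrow}n_{i\downarrow},
\end{equation}
with parameters of modulus at most one. Writing $a=(\gamma+i\gamma')/2$ and $Z=i\gamma\gamma'$ for each mode gives
\begin{align}
ha_i^\dagger a_j+\mathrm{h.c.}&=\tfrac12\operatorname{Re}h\,(i\gamma_i\gamma_j'-i\gamma_i'\gamma_j)+\tfrac12\operatorname{Im}h\,(i\gamma_i\gamma_j+i\gamma_i'\gamma_j'),\label{eq:hop}\\
\textstyle\sum_\sigma\omega_\sigma n_\sigma+\xi n_\uparrow n_\downarrow&=\textstyle\sum_\sigma\bigl(\tfrac12\omega_\sigma+\tfrac14\xi\bigr)Z_\sigma+\tfrac14\xi Z_\uparrow Z_\downarrow+\text{const}.
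\end{align}
This has the form \eqref{eq:H} with $n=2N$, $k=4$ and $D=1$. The graph $G$ consists of two copies of the hopping graph with every vertex doubled, which at most doubles $d$, $\rho$ and $\alpha$. Each real Hubbard parameter is a fixed linear combination of at most two $\lambda_S$, and RMS errors obey the triangle inequality. So for $N\ge4$, Theorem~\ref{thm:upper} holds for \eqref{eq:hubbard} with the parameters of the hopping graph.

To state the lower bounds, let $e(A,B)=\sum_{i\in A,j\in B}\mathsf A_{ij}$ for nonempty sets of sites $A,B$, and let
\begin{equation}
\delta=\max_{A,B}\frac{e(A,B)}{\sqrt{|A||B|}} .
\end{equation}
For regular graphs $\delta=\rho=d$.

\begin{theorem}\label{thm:lower}
Fix any hopping graph with at least one edge, and let $\eps\le1/50$. Suppose a protocol with total evolution time at most $T$ estimates each parameter of every Hamiltonian \eqref{eq:hubbard} on this graph with RMS error at most $\eps$. Any number of ancillae is allowed.
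\begin{enumerate}
\item[(a)] For arbitrary adaptive quantum operations, $T=\Omega(\sqrt d/\eps)$.
\item[(b)] Let the protocol be Gaussian and non-adaptive. Suppose it measures at most $m$ modes over all experiments, and each outcome is flipped independently with probability $\eta\in[0,1/2)$. Then, with $\ell=\min\{\ln(1/\eta),\ln m\}$,
\[
T\ge\frac{\delta}{600\,\eps\sqrt\ell},\qquad\text{and}\qquad\delta\ge\frac{\rho}{12\log_2(2\rho)} .
\]
\item[(c)] Let the protocol be Gaussian and possibly adaptive, with flip probability $\eta\in(0,1/2)$. If each experiment has evolution time at most $t_{\max}$, then $T\,t_{\max}\ge\eta d/(9\eps^2)$.
\end{enumerate}
\end{theorem}

By (a), the ancilla-free protocol is optimal among all protocols whenever $\alpha=\cO(1)$. On regular graphs and at constant $\eta$, it is optimal among non-adaptive Gaussian protocols by (b). Its experiments on those graphs have duration $\cO(1/\eps)$, and by (c) adaptive Gaussian experiments of that duration do no better.

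\subsection{Learning a Hamiltonian with disjoint terms}\label{sec:disjoint}

Let $c_0,c_1,\dots,c_{2l}$ be distinct Majorana operators, and consider the single term
\[
w\lambda\,(ic_1c_2)P,\qquad P=(ic_3c_4)\cdots(ic_{2l-1}c_{2l}),
\]
where the rate $w>0$ is known. The operator $c_0$ serves as a parity reference. Under this term, the even observables $X=ic_1c_0$ and $Y=ic_2c_0$ evolve as
\begin{equation}\label{eq:XY}
X(t)=X\cos(2w\lambda t)+PY\sin(2w\lambda t),\qquad Y(t)=Y\cos(2w\lambda t)-PX\sin(2w\lambda t).
\end{equation}
Prepare a state in which $X$ and each factor of $P$ equal $1$. Since $PY$ and $Y$ anticommute with $X$,
\begin{equation}\label{eq:signal}
\langle X(t)\rangle-i\langle Y(t)\rangle=e^{2iw\lambda t}.
\end{equation}

Now take a sum of such terms on disjoint sets of indices, each with its own reference outside all of them. Even monomials on disjoint sets commute, so \eqref{eq:XY} holds for every term at once. The preparation fixes the values of disjoint Majorana pairs. The measurement of all the $X$, or all the $Y$, also involves disjoint pairs. Both therefore reduce to the occupation basis by a signed permutation of the Majorana operators. The sign of one unused index makes its determinant $1$, and it then costs $\cO(1)$ gates per mode.

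The reference does not have to be an ancilla. Any system index that has been decoupled will do. (References inside the system are also used in \cite{MFR}, where their motion is calibrated rather than removed.)

We extract $\lambda$ with the following variant of robust phase estimation \cite{KLY}, proved in Appendix~\ref{app:freq}.

\begin{lemma}\label{lem:freq}
For $0<\eps\le1/2$ there is a random schedule of $\cO(\log(1/\eps))$ times $t_j$, always with $\sum_jt_j=\cO(1/\eps)$, and an estimator with the following property. Let $\lambda\in[-1,1]$, and let $z_j\in\{\pm1\pm i\}$ satisfy
\[
\bigl|\E[z_j\mid\text{schedule},z_1,\dots,z_{j-1}]-e^{i\lambda t_j}\bigr|\le0.15 .
\]
Then the estimator computed from the $z_j$ has RMS error at most $\eps$.
\end{lemma}

\subsection{Learning overlapping terms in parallel}\label{sec:split}

The idea is easiest to see for the star $H=\sum_{j=1}^d\lambda_j\,i\gamma_0\gamma_j$, whose terms all anticommute. Take spare Majorana operators $c_1,\dots,c_d$ and independent random signs $s_j$. Apply an FLO unitary that maps
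\[
\gamma_0\mapsto d^{-1/2}\textstyle\sum_js_jc_j,\qquad\gamma_j\mapsto s_j\gamma_j .
\]
The average of the transformed Hamiltonian is $d^{-1/2}\sum_j\lambda_j\,ic_j\gamma_j$. Its terms are disjoint, so all of them can be learned in time $\cO(\sqrt d/\eps)$.

In general, let $n'\ge n$ count the system modes together with any ancillae. A \emph{round of rate $w$} is a family $F\subseteq\mathcal S$, with weights $p_a(S)\ge0$ for $a\in S\in F$, such that
\begin{enumerate}
\item[(i)] $|F|\le n'/(2k)$;
\item[(ii)] no term of $\mathcal S$ is a disjoint union of two or more members of $F$;
\item[(iii)] $\sum_{S\ni a}p_a(S)\le1$ for each index $a$, and $\prod_{a\in S}\sqrt{p_a(S)}=w$ for each $S\in F$.
\end{enumerate}
Call an index \emph{active} if it lies in a member of $F$. For each pair $a\in S\in F$ choose a different inactive index, and call its Majorana operator $c_{a,S}$. It may belong to the system or to an ancilla. The \emph{block} of an active index $a$ consists of $\gamma_a$ and all the $c_{a,S}$. By (i) the blocks use at most $n'$ of the $2n'$ indices, so this choice is possible and at least $n'$ indices lie outside all blocks. Let $c_S$ be $\gamma_S$ with each $\gamma_a$ replaced by $c_{a,S}$. The monomials $c_S$ have disjoint supports.

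\begin{lemma}\label{lem:split}
For every round of rate $w$ there is a random FLO unitary $U$, made of $\cO(n')$ gates and independent of the coefficients, such that
\begin{equation}\label{eq:Heff}
H_{\rm eff}:=\E\,U^\dagger HU=w\sum_{S\in F}\lambda_Sc_S .
\end{equation}
\end{lemma}

\begin{proof}
Draw uniform signs $s_a$ for active $a$ and $s_{a,S}$ for $a\in S\in F$, subject only to $\prod_{a\in S}s_{a,S}=1$ for each $S$. Then draw uniform signs $r_b$ for inactive $b$, subject to the product of all signs being $1$. Let $\Phi=\Phi_3\circ\Phi_2\circ\Phi_1$ be the following automorphism.
\begin{itemize}
\item $\Phi_1$ multiplies each inactive $\gamma_b$ by $r_b$.
\item $\Phi_2$ is a fixed rotation within each block. It sends $\gamma_a$ to $\sqrt{p_a^0}\,\gamma_a+\sum_{S\ni a}\sqrt{p_a(S)}\,c_{a,S}$, where $p_a^0=1-\sum_{S\ni a}p_a(S)$.
\item $\Phi_3$ multiplies each active $\gamma_a$ by $s_a$ and each $c_{a,S}$ by $s_{a,S}$.
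\end{itemize}
The map $\Phi_2$ needs one plane rotation for each $c_{a,S}$. The total number of sign flips is even. By moving a flip of an index outside the blocks between $\Phi_1$ and $\Phi_3$, we can make each of them a product of pair flips, which are plane rotations. Hence $\Phi(\cdot)=U^\dagger(\cdot)U$ for a circuit $U$ of $\cO(n')$ gates.

Suppose a term $S'$ contains an inactive index. Then $\Phi(\gamma_{S'})$ depends on $r$ only through the factor $\prod r_b$ over the inactive $b\in S'$. These form a nonempty proper subset of the inactive indices, since there are more than $k$ of the latter. So the factor has mean zero for every value of the signs $s$.

Suppose instead that all indices of $S'$ are active. For such indices,
\[
\Phi(\gamma_a)=\sqrt{p_a^0}\,s_a\gamma_a+\sum_{S\ni a}\sqrt{p_a(S)}\,s_{a,S}c_{a,S}.
\]
Expand $\Phi(\gamma_{S'})$ by choosing one summand for each $a\in S'$. A choice has nonzero mean only if no $s_a$ occurs and each $S\in F$ is chosen either by all of its indices or by none. Then $S'$ is a disjoint union of members of $F$, so $S'\in F$ by (ii). In that case exactly one choice survives, and by (iii) it equals $wc_{S'}$.
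\end{proof}

Choose a different reference for each $S\in F$ outside the blocks, and define the observables $X,Y$ of $c_S$ as in Section~\ref{sec:disjoint}. Let $\Delta\le d+kD$ be the largest number of terms containing one index. Appendix~\ref{app:reshape} proves that the average \eqref{eq:Heff} can be implemented with an error independent of the system size.

\begin{lemma}\label{lem:trotter}
For every round and every $t\ge0$ there is a sequence of forward evolutions under $H$, of total duration $t$, interleaved with $n'\,\mathrm{poly}(\Delta)(1+t^{3/2})$ gates, under which every $X$ and $Y$ evolves to within $1/20$ of \eqref{eq:XY} in operator norm.
\end{lemma}

For each time $t_j$ of Lemma~\ref{lem:freq}, run two experiments of duration $t_j/(2w)$. Measure all the $X$ in one and all the $Y$ in the other. The operators \eqref{eq:XY} involve at most $k+1$ indices, so reshaping and SPAM together shift each mean by at most $1/20+1/40+1/40=1/10$. The signal \eqref{eq:signal} is thus shifted by at most $\sqrt2/10<0.15$. Consequently, a round of rate $w$ learns all its coefficients to RMS error $\eps$ with
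\begin{equation}\label{eq:cost}
\text{time }\cO\bigl(1/(w\eps)\bigr),\qquad\cO(\log(1/\eps))\text{ experiments},\qquad n'\,\mathrm{poly}(\Delta)\,(w\eps)^{-3/2}\text{ gates}.
\end{equation}

\subsection{Learning a many-body Hamiltonian}\label{sec:many}

To prove Theorem~\ref{thm:upper} it remains to cover $\mathcal S$ by few rounds with a small sum of $1/w$.

\subsubsection{Interactions and the quadratic terms inside them}

Consider the terms that are not edges of $G$. Each index lies in at most $kD$ of them. Say that two of them conflict if they intersect or are contained in a common interaction. Each conflicts with at most $(k^2+2^k)D$ others, so a greedy coloring uses $\cO(D)$ colors.

A color class has at most $n$ members, and they are disjoint. It satisfies (ii), because a term that is a union of two or more members would be an interaction containing them. It satisfies (iii) with all weights equal to $1$. Cutting it into $\cO(k)$ pieces of size at most $\lfloor n/(2k)\rfloor$ gives (i). These terms are therefore covered by $\cO(D)$ rounds of rate $1$, with no ancillae.

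\subsubsection{Edges: ancilla-based protocol}

Every set $F$ of edges of $G$ satisfies (ii), since no interaction contains an edge. Let $\rho_F$ and $\mathsf A_F$ be its spectral radius and adjacency matrix. Taking a Perron vector on each component gives a positive vector $x$ with $\mathsf A_Fx\le\rho_Fx$ entrywise. Define
\begin{equation}\label{eq:perron}
p_a(\{a,b\})=\frac{x_b}{\rho_F\,x_a}.
\end{equation}
The weights at each index sum to at most $1$, and the two weights of each edge have product $\rho_F^{-2}$. Hence \emph{every set $F$ of at most $n'/(2k)$ edges is a round of rate $1/\rho_F$.}

With $n'=\max\{n,2k|E|\}$, all of $E$ is a single round of rate $1/\rho$. By \eqref{eq:cost}, and since $|E|\le nd$ and $\rho\le d$, this gives the first column of Theorem~\ref{thm:upper}.

\subsubsection{Edges: ancilla-free protocol}

When $n'=n$, the edges have to be divided among several rounds.

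\begin{lemma}\label{lem:partition}
Suppose a set of edges of $G$ has an orientation with out-degrees at most $u$ and in-degrees at most $v$, for integers $1\le u\le v$. Then it can be partitioned into $\cO(u)$ ancilla-free rounds, each with $1/w\le2\sqrt{\lceil v/u\rceil}$. In particular $\sum1/w=\cO(\sqrt{uv})$.
\end{lemma}

\begin{proof}
Put $q=\lceil v/u\rceil$. Replace each vertex by one copy that carries its outgoing edges and $q$ copies that each carry at most $u$ of its incoming edges. The result is bipartite with maximum degree at most $u$. By K\"onig's edge-coloring theorem it is a union of $u$ matchings.

In the original graph each matching has out-degrees at most $1$ and in-degrees at most $q$. Its directed adjacency matrix has row sums at most $1$ and column sums at most $q$, and hence norm at most $\sqrt q$. Its undirected spectral radius is therefore at most $2\sqrt q$. It has at most $2n$ edges, so it can be cut into $\cO(k)$ pieces that satisfy (i). Cutting does not increase the spectral radius, and \eqref{eq:perron} supplies the weights.
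\end{proof}

Taking $u=\alpha$ and $v=d$ covers $E$ by $\cO(\alpha)=\cO(\rho)$ rounds with $\sum1/w=\cO(\sqrt{\alpha d})$. On regular graphs $\alpha\ge d/2$, so these rounds have constant rate.

Alternatively, take a positive $x$ with $\mathsf Ax\le\rho x$. Orient each edge $a\to b$ so that $x_a\le x_b$, and put it in class $j$ if $2^j\le x_b/x_a<2^{j+1}$. The inequality $\mathsf Ax\le\rho x$ shows that class $j$ has out-degrees at most $2^{-j}\rho$ and in-degrees at most $2^{j+1}\rho$. In particular it is empty unless $0\le j\le\log_2\rho$. By Lemma~\ref{lem:partition}, class $j$ needs $\cO(2^{-j}\rho)$ rounds with $\sum1/w=\cO(\rho)$. In total there are $\cO(\rho)$ rounds with $\sum1/w=\cO(\rho\log2\rho)$.

We use the better of the two partitions. Every round has $1/w\le d$, so \eqref{eq:cost} gives the second column. This proves Theorem~\ref{thm:upper}.

\subsection{Lower bounds on the evolution time}\label{sec:lower}

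We now prove Theorem~\ref{thm:lower}. In each part we choose a set of oriented edges, put $h_{ij\uparrow}=i\lambda_e$ with $\lambda_e$ real on each chosen edge $e=(i,j)$, and set all other parameters to zero. Then $H=\frac i4\sum_{a,b}K_{ab}\gamma_a\gamma_b$ with $K$ real and antisymmetric. By \eqref{eq:hop}, $\lambda_e$ is the common value of two entries $K_{ab}$, one joining $\gamma_i$ to $\gamma_j$ and one joining $\gamma_i'$ to $\gamma'_j$.

\subsubsection{Arbitrary protocols}

For (a) we apply the dimension-counting method of Shin and Tong \cite{ShinTong} to a star. On the $d$ edges at a vertex of maximum degree let $\lambda=4\eps z$ with $z\in\{\pm1\}^d$. Then $H$ is a single hopping term between the center and a normalized combination of its neighbors, so $\|H\|=4\eps\sqrt d$.

Purify the protocol and record all outcomes, and let $\psi_z$ be the final vector. Replacing $H$ by $\zeta H$ gives an entire function of $\zeta$ with norm at most $e^{|\zeta|\|H\|T}$. This follows by backward induction over the tree of outcomes: recorded operations are isometries, and every branch uses time at most $T$. The coefficient of $\zeta^j$ is a vector-valued polynomial of degree at most $j$ in $z$. By Cauchy's estimate on $|\zeta|=2$, its norm is at most $2^{-j}e^{2\|H\|T}$. Truncate at degree $q=\lceil3\|H\|T\rceil+3$. Then every $\psi_z$ is within $1/8$ of a common subspace of dimension at most $\sum_{j\le q}\binom dj$. Let $\Pi$ project onto it.

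By Chebyshev's inequality each estimate has the wrong sign with probability at most $1/16$. So with probability at least $3/4$ the estimated signs are within Hamming distance $d/4$ of $z$. If $\Pi_z$ projects onto this event, then
\[
\tr(\Pi_z\Pi)\ge\|\Pi_z\Pi\psi_z\|^2\ge(\sqrt3/2-1/8)^2>1/2 .
\]
A Hamming ball of radius $d/4$ has at most $2^{0.82d}$ points, so $\sum_z\Pi_z\preceq2^{0.82d}I$. Summing over $z$ gives $\sum_{j\le q}\binom dj\ge2^{0.18d-1}$. For $d$ above an absolute constant this forces $\|H\|T=\Omega(d)$, which is (a).

For smaller $d$, flip one sign $z_e$. This changes $H$ by $8\eps$ in norm and $\psi_z$ by at most $8\eps T$. The two output distributions have total variation distance at least $7/8$, so $T=\Omega(1/\eps)$.

\subsubsection{Gaussian protocols}

For (b) we compare an experiment with a noisy version of itself. Given a set $\mathcal A$ of Majorana indices and $\kappa>0$, the \emph{damped} experiment applies each unitary $\gamma_a$, $a\in\mathcal A$, at independent Poisson times of rate $\kappa/2$ during the evolution. It is familiar that noise can make Fisher information linear in time \cite{DKG}. Here the linear bound holds for the \emph{sum} over all couplings at one index, in the spirit of the Fisher information budget for single-copy Gaussian tomography \cite{Rubin}.

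Let $F_{ab}$ be the Fisher information of the outcome about the entry $K_{ab}=-K_{ba}$, with $F_{bb}=0$. Appendix~\ref{app:info} proves the next two lemmas.

\begin{lemma}\label{lem:fisher}
Consider a Gaussian experiment of evolution time $t$ under a quadratic Hamiltonian, with flip probability $\eta\in(0,1/2)$. For every index $b$, the damped experiment satisfies $\sum_{a\in\mathcal A}F_{ab}\le2t/\kappa$, and the undamped experiment satisfies $\sum_aF_{ab}\le2t^2/\eta$.
\end{lemma}

\begin{lemma}\label{lem:damp}
Let $x$ and $\tilde x$ be the outcomes of the undamped and damped versions of such an experiment on $m$ modes, now with $\eta\in[0,1/2)$. For any prior on $K$, the mutual informations in nats satisfy
\[
I(K;x)\le I(K;\tilde x)+\ell\kappa|\mathcal A|t+2,\qquad\ell=\min\{\ln(1/\eta),\ln m\}.
\]
\end{lemma}

\emph{Proof of (b).} Let $A,B$ attain $\delta$. Choose the $M\ge e(A,B)/2$ edges that have one end in $A$ and the other in $B$. Draw the $\lambda_e$ independently and uniformly from $[-\Lambda,\Lambda]$, where $\Lambda=50\eps\le1$. A random variable with second moment at most $\eps^2$ has differential entropy at most $\frac12\ln(2\pi e\eps^2)$. Hence the outcomes $x$ of the protocol satisfy
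\begin{equation}\label{eq:need}
I(\lambda;x)\ge M\ln\frac{2\Lambda}{\sqrt{2\pi e}\,\eps}\ge3M .
\end{equation}
For a randomized protocol this holds on average over the seed, and we fix a seed for which it holds. The experiments are now fixed. By placing them on separate registers, which are swapped into the system in turn, we regard them as one Gaussian experiment on at most $m$ modes with evolution time at most $T$.

Damp the $2|A|$ spin-up Majorana operators of $A$. The score of $\lambda_e$ is the sum of the scores of two entries $K_{ab}$, where $a\in\mathcal A$ and $b$ is one of the $2|B|$ spin-up indices of $B$. By Lemma~\ref{lem:fisher}, the Fisher matrix $\tilde F$ of $\tilde x$ about $\lambda$ has trace at most $8|B|T/\kappa$.

The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $\E f\ln f-\E f\ln\E f\le\frac12\E(|\nabla f|^2/f)$ for positive smooth $f$ of a standard normal vector. Each $\lambda_e$ is a $\Lambda$-Lipschitz function of a standard normal variable. Apply the inequality to $f=p(\tilde x\mid\lambda)$ and sum over $\tilde x$. This gives
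\[
I(\lambda;\tilde x)\le\tfrac12\Lambda^2\,\E\tr\tilde F\le4\Lambda^2|B|T/\kappa .
\]
The outer inequality extends to $\eta=0$ by continuity. With Lemma~\ref{lem:damp} and \eqref{eq:need},
\[
M\le3M-2\le4\Lambda^2|B|T/\kappa+2\ell\kappa|A|T .
\]
Optimizing $\kappa$ gives $M\le\Lambda T\sqrt{32\,\ell|A||B|}$, and so $T\ge\delta/(600\,\eps\sqrt\ell)$.

The comparison of $\delta$ with $\rho$ is a dyadic argument of the kind used by Bilu and Linial \cite{BL}. Let $v$ be a unit Perron vector of a component with spectral radius $\rho$. Put $V_i=\{a:2^i\le v_a<2^{i+1}\}$ and $y_i=2^i|V_i|^{1/2}$, so that $\sum_iy_i^2\le1$. Entries of $v$ at adjacent vertices have ratio at most $\rho$. Hence $e(V_i,V_j)=0$ unless $|i-j|\le\log_2(2\rho)$, and
\[
\rho=v^\tp\mathsf Av\le4\delta\sum_{|i-j|\le\log_2(2\rho)}y_iy_j\le12\,\delta\log_2(2\rho).
\]

\emph{Proof of (c).} Choose the $d$ edges at a vertex of maximum degree. Apply Lemma~\ref{lem:fisher} with $b$ equal to each of the two spin-up indices of that vertex. An experiment of duration $t$ then has a Fisher matrix of trace at most $8t^2/\eta$. Scores of successive experiments are martingale differences, so the Fisher matrix $F$ of the whole protocol has trace at most $8Tt_{\max}/\eta$.

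Give the $\lambda_e$ independent priors of density $\cos^2(\pi\lambda/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The van Trees inequality \cite{GL} gives $\eps^2\ge1/(\E F_{ee}+\pi^2)$ for each edge. Summing over the edges yields $8Tt_{\max}/\eta\ge d(\eps^{-2}-\pi^2)$, which implies (c). This completes the proof of Theorem~\ref{thm:lower}.

\section{Discussion}\label{sec:discussion}

We have shown that Gaussian operations learn every parity-preserving few-body Hamiltonian with known terms at the Heisenberg limit, without ancillae. For Hubbard models the evolution time is set by the spectral radius of the hopping graph. At bounded degree the number of experiments is also optimal among ancilla-free Gaussian protocols: an experiment returns $2N$ bits, while the chemical potentials alone require $\Omega(N\log(1/\eps))$ bits.

Several questions remain. On general irregular graphs our upper and lower bounds differ by logarithmic factors in $\rho$. On dense graphs we have not excluded a time below $d/\eps$ for protocols that use non-Gaussian operations, or that combine adaptivity with experiments much longer than $1/\eps$. We do not claim that the dependence on $D$ or the gate count is optimal. In particular, it would be useful to obtain the same evolution time with the slower control achieved for qubits in \cite{BLMT,ShinTong}, and with gates restricted to neighboring modes.

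\appendix

\section{Implementation and error of the reshaping}\label{app:reshape}

We prove Lemma~\ref{lem:trotter}. We first replace the distribution of Lemma~\ref{lem:split} by a small sample space, in the manner of \cite{Schulman}. We then use a second-order product formula, as was done for qubits in \cite{HTFS}.

Put $g=(\Delta+1)^{k+2}$. A block has at most $\Delta+1$ indices, so it meets at most $\Delta(\Delta+1)$ terms. The image of a term under $\Phi$ expands into at most $(\Delta+1)^k$ products of Majorana operators, each with a coefficient of modulus at most one. Therefore, for every choice of signs, the monomials of $\Phi(H)$ that contain a given index have total absolute coefficient at most $g$. All these monomials are even and have degree at most $k$.

\emph{A small sample space.} Set aside $k+1$ indices outside the blocks. Given the other signs, let their signs $r_b$ range over all $2^k$ choices with the required product. This cancels every term that meets them.

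The remaining signs are determined by independent \emph{free} signs: the other $r_b$, the $s_a$, and all but one of the $s_{a,S}$ for each $S$. In the expansion of a remaining term, each coefficient is a constant times the product of some set of free signs. It suffices to make this product average to zero for every nonempty set that occurs. A sign $r_b$ occurs only for terms containing $b$, and any other free sign occurs only for terms meeting one of at most two blocks. So each free sign lies in at most $2g$ of these sets.

Choose $q$ with $2g<2^q\le4g$. Assign vectors $y\in\mathbb F_2^q$ to the free signs, one at a time, so that none of the sets has sum zero. Each step excludes at most $2g$ values, so this is possible. For $z\in\mathbb F_2^q$ give the sign with vector $y$ the value $(-1)^{y\cdot z}$. Averaging over $z$ cancels every nonempty product. We obtain $Q=2^{q+k}$ unitaries $U_l$ such that $H_{\rm eff}=Q^{-1}\sum_lH_l$, where $H_l=U_l^\dagger HU_l$.

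\emph{The product formula.} With $\tau=t/r$, apply $r$ repetitions of
\[
W=e^{-iH_1\tau/2Q}\cdots e^{-iH_Q\tau/2Q}\;e^{-iH_Q\tau/2Q}\cdots e^{-iH_1\tau/2Q}.
\]
Each factor is a forward evolution under $H$ conjugated by some $U_l$. The total evolution time is $t$, and there are $\cO(n'Qr)$ gates.

Let $C$ be one of the operators \eqref{eq:XY} at any time. It is a sum of two monomials of degree at most $k$, with coefficients of modulus at most one. An even monomial commutes with every monomial disjoint from it. So the commutator of $H_l$ with a monomial of degree $v$ has total absolute coefficient at most $2gv$ and degree at most $v+k$. It follows that
\begin{equation}\label{eq:triple}
\|[H_{l_1},[H_{l_2},[H_{l_3},C]]]\|\le2\,(2gk)(4gk)(6gk)=96(gk)^3 .
\end{equation}

Expand $W^\dagger CW$ one conjugation at a time, starting with the innermost. On a term that already has order $j\le2$ in $\tau$, expand the next conjugation to order $2-j$ with integral remainder. Each remainder is an integral of unitary conjugates of a commutator \eqref{eq:triple}. The weights of the remainders are the third-order Taylor terms of a product of scalar exponentials whose exponents sum to $\tau$, so they sum to $\tau^3/6$. The same remainder bound holds for $e^{iH_{\rm eff}\tau}Ce^{-iH_{\rm eff}\tau}$. Since $W$ is symmetric, the two expansions agree through second order, and
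\[
\|W^\dagger CW-e^{iH_{\rm eff}\tau}Ce^{-iH_{\rm eff}\tau}\|\le32(gk\tau)^3 .
\]

Telescope over the $r$ steps so that the ideal evolution always acts first on the observable. Every step then has the form above, and the total error is at most $32(gkt)^3/r^2$. This is at most $1/20$ for $r=\lceil26(gkt)^{3/2}\rceil$. \qed

\section{Root-mean-square error of the frequency estimator}\label{app:freq}

We prove Lemma~\ref{lem:freq}. A coarse stage uses random times, as in \cite{SHF}, and a fine stage halves the uncertainty repeatedly, as in \cite{KLY}. Put $L=\lceil\log_2(1/\eps)\rceil$, $J=\lceil\log_2L\rceil$ and $r_i=2^{-i}\eps L$. Let $C$ be a large absolute integer.

\emph{Coarse stage.} Draw $CL$ independent times uniformly from $[0,4/r_0]$. Let $f(\nu)$ be the average of $\operatorname{Re}(z_je^{-i\nu t_j})$ over them. Let $\nu_0$ maximize $f$ on a grid of spacing $r_0/8$ in $[-1,1]$.

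Apply Hoeffding's inequality to the times, Azuma's inequality to the outcomes, and a union bound to the $\cO(1/\eps)$ grid points. Except with probability $\eps^2$, every grid point satisfies
\[
\bigl|f(\nu)-\operatorname{sinc}\bigl(4(\lambda-\nu)/r_0\bigr)\bigr|\le0.15+0.2,\qquad\operatorname{sinc}y=\frac{\sin y}{y}.
\]
The sinc exceeds $0.95$ at the grid point nearest to $\lambda$, and it is at most $1/4$ when $|\nu-\lambda|>r_0$. On this event, therefore, $|\nu_0-\lambda|\le r_0$.

\emph{Fine stage.} For $i=0,\dots,J$, use the time $1/r_i$ a total of $C(J-i+1)$ times, and let $\bar z_i$ be the average outcome. By Azuma's inequality, $|\bar z_i-e^{\mathrm i\lambda/r_i}|\le0.4$ except with probability $8^{-(J-i+1)}$. Update
\[
\nu_{i+1}=\nu_i+r_i\arg\bigl(\bar z_ie^{-\mathrm i\nu_i/r_i}\bigr),\qquad\arg\in(-\pi,\pi],\quad\arg0=0 .
\]
If $|\nu_i-\lambda|\le r_i$ and step $i$ succeeds, then $|\nu_{i+1}-\lambda|\le r_i\arcsin0.4\le r_{i+1}$. Output $\nu_{J+1}$, clipped to $[-1,1]$.

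If the first failure is at step $i$, the final error is at most $(1+2\pi)r_i\le8\cdot2^{J-i}\eps$. If the coarse stage fails, it is at most $2$. The mean squared error is thus at most
\[
4\eps^2+\sum_{i=0}^J8^{-(J-i+1)}\cdot64\cdot4^{J-i}\eps^2+\eps^2\le21\eps^2 .
\]
There are $\cO(L+J^2)=\cO(L)$ times. Since $1/r_i\le2^{i-J+1}/\eps$, they sum to $\cO(1/\eps)$. Running the procedure with $\eps/5$ in place of $\eps$ proves the lemma. \qed

\section{Information in a Gaussian experiment}\label{app:info}

A Gaussian state of $m$ modes is determined by its real antisymmetric covariance matrix, $\Gamma_{ab}=\langle i\gamma_a\gamma_b\rangle$ for $a\ne b$. One has $\|\Gamma\|\le1$, odd moments vanish, and Wick's formula $\langle\gamma_S\rangle=\Pf\Gamma_S$ holds for even $S$, where $\Gamma_S$ is the principal submatrix \cite{Bravyi}. An FLO unitary acts as $\Gamma\mapsto O\Gamma O^\tp$ with $O$ orthogonal, and evolution for time $s$ has $O=e^{Ks}$.

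Damping alone, for time $s$, multiplies an even moment $\langle\gamma_S\rangle$ by $e^{-\kappa s|S\cap\mathcal A|}$. This preserves Wick's formula. By the Lie product formula, the damped evolution keeps the state Gaussian and has $O=e^{(K-\kappa\Pi)s}$, where $\Pi$ projects onto the coordinates in $\mathcal A$. Readout flips have the same effect on the outcome distribution as multiplying $\Gamma$ by $\mu=1-2\eta$. The outcome is thus an occupation measurement of the Gaussian state with covariance
\begin{equation}\label{eq:Gamma}
\Gamma=\mu\,O\Gamma_0O^\tp,\qquad O=O(t,0).
\end{equation}
Here $\Gamma_0$ is the initial covariance, and $O(s',s)$ is the propagator from time $s$ to time $s'$, including the gates. Every propagator has norm at most one.

\subsection*{Proof of Lemma~\ref{lem:fisher}}

\emph{The score.} For $x\in\{\pm1\}^m$ let $J_x=\bigoplus_jx_j\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Wick's formula gives
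\[
p(x)=2^{-m}x_1\cdots x_m\Pf(J_x+\Gamma).
\]
Since $\|\Gamma\|\le\mu<1$, the antisymmetric matrix $R=(J_x+\Gamma)^{-1}$ exists, and $d\ln p(x)=\frac12\tr(R\,d\Gamma)$.

The same formulas describe the marginal on the first $j$ modes. There $R$ is replaced by $R_j$, the inverse of the leading $2j\times2j$ block of $J_x+\Gamma$, padded with zeros. Differentiating the identity that expresses this marginal as a sum of the $p(x)$ gives $R_j=\E[R\mid x_1,\dots,x_j]$. So $0=R_0,R_1,\dots,R_m=R$ is a martingale. By the block inversion formula, \emph{each increment $R_j-R_{j-1}$ has rank at most two.}

Next, $J_x$ is orthogonal and $J_xR=I-\Gamma R$. Hence $R^\tp R=(I-\Gamma R)^\tp(I-\Gamma R)$. Taking expectations and using $\E R=0$ gives the identity
\begin{equation}\label{eq:ward}
\E\bigl[R^\tp(I-\Gamma^\tp\Gamma)R\bigr]=I .
\end{equation}

Define the following vectors, all of norm at most one:
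\[
u_a(s)=O(t,s)e_a,\qquad v_a(s)=O\Gamma_0^\tp O(s,0)^\tp e_a .
\]
By Duhamel's formula, the derivative of $O$ with respect to $K_{ab}$ is $\int_0^tO(t,s)(e_ae_b^\tp-e_be_a^\tp)O(s,0)\,ds$. Substituting into \eqref{eq:Gamma}, the score of $K_{ab}$ is $-\mu L_{ab}(R)$, where
\[
L_{ab}(R)=\int_0^t\bigl(u_a^\tp Rv_b+v_a^\tp Ru_b\bigr)\,ds=\int f_a(z)^\tp R\,g_b(z)\,dz .
\]
In the last expression $z$ ranges over two copies of $[0,t]$. We take $(f_a,g_b)=(u_a,v_b)$ on the first copy and $(f_a,g_b)=(v_a,u_b)$ on the second. Thus $F_{ab}\le\E L_{ab}(R)^2$.

\emph{The undamped bound.} For each $z$ we have $\sum_af_a(z)f_a(z)^\tp\preceq I$. Also $I-\Gamma^\tp\Gamma\succeq(1-\mu^2)I\succeq2\eta I$, so \eqref{eq:ward} gives $\E R^\tp R\preceq I/(2\eta)$. By the Cauchy--Schwarz inequality,
\[
\sum_aF_{ab}\le2t\int\E\|Rg_b(z)\|^2\,dz\le2t^2/\eta .
\]

\emph{The damped bound.} The quantity $L_{ab}(R)$ is the trace of the integral operator with kernel $f_a(z)^\tp Rg_b(z')$. If $R$ is replaced by a martingale increment, this operator has rank at most two. Its squared trace is then at most twice its squared Hilbert--Schmidt norm. Both the trace and the kernel are linear in $R$, so on each side the expectations add over the increments. This yields
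\begin{equation}\label{eq:HS}
F_{ab}\le2\,\E\iint\bigl(f_a(z)^\tp R\,g_b(z')\bigr)^2\,dz\,dz' .
\end{equation}

The matrices $O(t,s)O(t,s)^\tp$ and $O(s,0)^\tp O(s,0)$ are continuous in $s$ across the gates. Between gates their derivatives are $2\kappa\,O(t,s)\Pi O(t,s)^\tp$ and $-2\kappa\,O(s,0)^\tp\Pi O(s,0)$, because $K$ is antisymmetric. Integrating gives
\[
2\kappa\sum_{a\in\mathcal A}\int_0^tu_au_a^\tp ds=I-OO^\tp,\qquad
2\kappa\sum_{a\in\mathcal A}\int_0^tv_av_a^\tp ds=O\Gamma_0^\tp(I-O^\tp O)\Gamma_0O^\tp\preceq OO^\tp-\Gamma^\tp\Gamma .
\]
Adding the two shows that $2\kappa\sum_{a\in\mathcal A}\int f_af_a^\tp dz\preceq I-\Gamma^\tp\Gamma$. Now sum \eqref{eq:HS} over $a$ and use \eqref{eq:ward}:
\[
\sum_{a\in\mathcal A}F_{ab}\le\frac1\kappa\int g_b^\tp\,\E\bigl[R^\tp(I-\Gamma^\tp\Gamma)R\bigr]\,g_b\,dz'=\frac1\kappa\int\|g_b\|^2dz'\le\frac{2t}\kappa .
\]
This proves the lemma. \qed

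\subsection*{Proof of Lemma~\ref{lem:damp}}

\emph{A coupling.} Fix $K$ and a realization of the damping with $q$ jumps. Propagate each jump to the end of the experiment. It becomes a unitary $\sum_cy_c\gamma_c$, with $y$ a real unit vector, which changes exactly one occupation number. So the final state is $V\varrho V^\dagger$, where $\varrho$ is the undamped final state and $V$ is a unitary that connects only strings at Hamming distance at most $q$.

For a set $\Sigma$ of strings, let $P_\Sigma$ project onto it, and let $\Sigma^+$ be its $q$-neighborhood. Then $VP_\Sigma V^\dagger\preceq P_{\Sigma^+}$, so
\[
\tr(P_\Sigma\varrho)\le\tr(P_{\Sigma^+}V\varrho V^\dagger)\qquad\text{for every }\Sigma .
\]
By the max-flow min-cut theorem, this is exactly the condition for the two outcome distributions to have a coupling within distance $q$. (This use of flows follows \cite{Aaronson}.) Average over the jumps, and apply the same readout flips to both outcomes. We obtain a coupling of $x$ and $\tilde x$ with mean Hamming distance at most $\bar q=\kappa|\mathcal A|t/2$. Such a coupling exists for each $K$, and by convexity also after averaging over $K$.

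\emph{Continuity of entropy.} We claim that in both cases the Shannon entropies satisfy
\begin{equation}\label{eq:entropy}
|\mathsf H(x)-\mathsf H(\tilde x)|\le\ell\bar q+1 .
\end{equation}
The difference is at most the entropy of the random set $\Xi$ of positions where the two strings differ. Gibbs' inequality, against the distribution $m^{-|\Xi|}(1+1/m)^{-m}$, bounds that entropy by $\bar q\ln m+1$.

If $\eta>0$, we can instead argue as in \cite{PW}. Because of the readout flips, the law $\tilde p$ of $\tilde x$ changes by a factor of at most $1/\eta$ when one bit changes. Hence
\[
\mathsf H(x)\le-\E\ln\tilde p(x)\le\mathsf H(\tilde x)+\bar q\ln(1/\eta),
\]
and the same holds with the roles exchanged. This proves \eqref{eq:entropy}. Applying it to both terms of $I(K;x)=\mathsf H(x)-\mathsf H(x\mid K)$ proves the lemma. \qed

\end{document}
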